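# The Size of Johansen's Test for Cointegration Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johansen's trace test of the hypothesis that the cointegration rank is at most $r$ uses critical values computed under rank exactly $r$. Johansen (1995) conjectured that lower ranks make the statistic stochastically smaller. We show that this is false. Let $m$ be the true and $d$ the hypothesized number of common trends in an I(1) vector autoregression, and let first the sample size and then $m$ tend to infinity. With a restricted constant, with a restricted trend, or with no deterministic terms and $d\ge2$, the null rejection probability at any level tends to one if $\lim d/m<\delta^*\approx0.226$, and to zero if $\delta^*<\lim d/m<1$. The case $d=1$ without deterministic terms is an exception, because exactly one eigenvalue of the limiting matrix stays bounded; it converges in law to $\frac12\chi^2_1$. Two further results concern the model without deterministic terms. The usual sequential procedure overestimates the rank with probability close to one along local-to-unity sequences of large dimension. A modified statistic, used with Johansen's tables, controls asymptotic size uniformly over autoregressions with bounded coefficients, at most locally explosive roots, and nondegenerate i.i.d. errors with bounded fourth moments. For I(1) processes of rank exactly $r$ it is asymptotically equivalent to the trace statistic.

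## 1 Introduction

The cointegration rank determines how many stochastic trends drive a multivariate time series, and it is usually chosen with the likelihood ratio tests of Johansen (1988, 1991). For $Y_t\in\mathbf R^k$ generated by
$$\Delta Y_t=\Pi_0Y_{t-1}+\sum_{j=1}^{p-1}\Phi_j\Delta Y_{t-j}+\epsilon_t,\qquad t=1,\dots,n,\tag{1.1}$$
possibly with deterministic terms, the trace test addresses
$$\mathrm H_0:\operatorname{rank}(\Pi_0)\le r\qquad\text{v.s.}\qquad \mathrm H_1:\operatorname{rank}(\Pi_0)>r.\tag{1.2}$$
Its critical values, however, are computed under $\operatorname{rank}(\Pi_0)=r$. The test is valid for (1.2) at all levels only if that limit distribution dominates the ones obtained under lower ranks. Johansen (1995, p. 168) argued from simulations that it does. Following Chen and Fang (2019), we call this Johansen's conjecture.

Chen and Fang showed that such dominance cannot be taken for granted, and presented their example as refuting the conjecture. That example concerns the statistic of Kleibergen and Paap (2006), applied to a Gaussian matrix with a specially chosen covariance. The limit of Johansen's statistic is a functional of Brownian motion with no covariance to choose. To our knowledge, the conjecture for this statistic has remained open.

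We disprove it. Write $r_0=\operatorname{rank}(\Pi_0)$, $m=k-r_0$ and $d=k-r$. Under the I(1) conditions, the trace statistic converges to the sum of the $d$ smallest eigenvalues of an $m\times m$ random matrix. We determine these eigenvalues for large $m$. With a restricted constant or trend, all are at least $(3-2\sqrt2+o_p(1))m$. Without deterministic terms the same holds for all but one, which converges to $\frac12\chi^2_1$. Apart from that exception, no critical value depending only on $d$ can be valid. The tabulated values reject a true null with probability tending to one when $d/m$ has a limit below $0.225$.

In practice the tests are applied in sequence, starting from $r=0$, and this is valid at each fixed I(1) process. Our second result shows, without deterministic terms, that the protection is not uniform. In large systems with roots close to one, the probability of overestimating the rank can be arbitrarily close to one. Our third result repairs the test in the same model. It gives a statistic that is uniformly valid with the existing tables under mild bounds on the parameters, even with I(2), seasonal or near-unit roots. For I(1) processes of rank exactly $r$ it differs from the trace statistic by $o_p(1)$.

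The closest work is on high-dimensional cointegration. Onatski and Wang (2018) found the limiting empirical distribution of the eigenvalues studied here. That result does not control individual eigenvalues, which is what a fixed $d$ requires. When the dimension is proportional to the sample size, Onatski and Wang (2019) located the extreme canonical correlations, and Bykhovskaya and Gorin (2022) coupled those of a detrended random walk to a Jacobi ensemble. We use this coupling as an input. These papers explain over-rejection caused by a sample that is short relative to the dimension. The failure described here remains when the sample is infinite.

Nielsen (2004) and Johansen (2002) study how the distribution of the trace statistic varies with nuisance parameters. Duffy and Simons (2020) and Holberg and Ditlevsen (2023) develop robust inference on coefficients. Chen and Fang (2019, Appendix E.1) give a bootstrap test for (1.2) that is pointwise valid. Our test combines two known ideas: working with estimated common trends, as in Lütkepohl and Saikkonen (2000) and Hallin, van den Akker and Werker (2016), and optimizing over plausible nuisance values, as in Berger and Boos (1994).

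We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The eigenvalues of a symmetric matrix are $\lambda_1\le\lambda_2\le\cdots$. The set of $k\times d$ matrices with orthonormal columns is $\mathbb S^{k\times d}$. The level $\alpha\in(0,1)$ is fixed throughout.

Section 2 explains the failure and describes the new test. Section 3 states the results, and Section 4 concludes. Proofs are in Appendix A and supporting lemmas in Appendix B.

## 2 Motivations, Overview and Implementation

Let $\hat\nu_1\ge\dots\ge\hat\nu_k$ be the squared sample canonical correlations in Johansen's reduced rank regression. The trace and maximum eigenvalue statistics are
$$\mathrm{LR}_n(r)=-n\sum_{j=r+1}^k\log(1-\hat\nu_j),\qquad \mathrm{LR}^{\max}_n(r)=-n\log(1-\hat\nu_{r+1}).$$
For an $m$-dimensional standard Brownian motion $W$, put
$$M_m=\int_0^1\mathrm dW\,F'\Big(\int_0^1FF'\,\mathrm dt\Big)^{-1}\int_0^1F\,\mathrm dW'.$$
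We consider three standard specifications.

- **Model (a):** no deterministic terms. Here $F=W$.
- **Model (b):** a constant lying in the column space of $\Pi_0$. Here $F=(W',1)'$.
- **Model (c):** a free constant, and a linear trend lying in that column space. Here $F=((W-\int_0^1W)',\,t-\tfrac12)'$.

Under the I(1) conditions, the $m$ smallest of the $n\hat\nu_j$ converge jointly to the eigenvalues of $M_m$ (Johansen, 1995, proof of Theorem 11.1). Hence, under $\mathrm H_0$,
$$\mathrm{LR}_n(r)\xrightarrow{L}\Lambda_{m,d}\equiv\sum_{j=1}^d\lambda_j(M_m),\qquad \mathrm{LR}_n^{\max}(r)\xrightarrow{L}\lambda_d(M_m).\tag{2.1}$$
The tabulated critical values $c_d$ and $c_d^{\max}$ are the $1-\alpha$ quantiles of these limits when $m=d$. The conjecture says that $P(\Lambda_{m,d}>c_d)\le\alpha$ for all $m>d$ and all $\alpha$.

The conjecture would be natural if $M_m$ resembled the Gram matrix of a square Gaussian matrix, whose smallest eigenvalues shrink as it grows. Instead, $M_m$ resembles the Gram matrix of a $2m\times m$ Gaussian matrix, whose smallest eigenvalue is about $0.17m$. The critical value, about $2d^2$, does not adjust.

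The repair rests on a simple observation. Under $\mathrm H_0$, some $d$ linear combinations of the equations in (1.1) contain no levels. Their errors cumulate to pure random walks, whatever the dynamics of the rest of the system. We apply the test of no cointegration to every candidate for these random walks, and penalize candidates whose increments are predictable. For sequences $u_t$ and $x_t$, define
$$\mathcal R(u,x)=\operatorname{tr}\Big[\Big(\frac1n\sum u_tu_t'\Big)^{-1}\sum u_tx_t'\Big(\sum x_tx_t'\Big)^{-1}\sum x_tu_t'\Big],$$
with $\mathcal R=\infty$ if an inverse does not exist. In Model (a) the test is as follows.

> **Step 1.** Form $X_t=(Y_{t-1}',\dots,Y_{t-p}')'$ and $Z_t=(\Delta Y_{t-1}',\dots,\Delta Y_{t-p+1}')'$.
>
> **Step 2.** For $\theta=(a,\Psi)$, with $a\in\mathbb S^{k\times d}$ and $\Psi\in\mathbf R^{k(p-1)\times d}$, set $u_t(\theta)=a'\Delta Y_t-\Psi'Z_t$ and $U_t(\theta)=\sum_{s=1}^{t-1}u_s(\theta)$.
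>
> **Step 3.** Compute $\mathrm{LR}_n^*(r)=\inf_\theta\big\{\mathcal R(u(\theta),U(\theta))+n^{-1/2}\mathcal R(u(\theta),X)\big\}$.
>
> **Step 4.** Reject $\mathrm H_0$ if $\mathrm{LR}^*_n(r)>c_d$.

The minimization in Step 3 is not convex, and our validity result refers to the global infimum.

## 3 The Inferential Framework

We first describe the eigenvalues of $M_m$ and deduce the null rejection rates. We then treat the sequential procedure and the new test. The I(1) conditions behind (2.1) are the following.

**Assumption 3.1.** (i) The $\epsilon_t$ are i.i.d. with mean zero, nonsingular covariance and finite fourth moments, and the initial values are fixed. (ii) The determinant of the autoregressive polynomial of (1.1) has exactly $k-r_0$ roots equal to one, and its other roots lie outside the unit circle.

### 3.1 The Limiting Eigenvalues

Let $a_\pm=3\pm2\sqrt2$. Let $Q:[0,1]\to[a_-,a_+]$ be the quantile function of the Marchenko–Pastur density
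$$f(x)=\frac{\sqrt{(a_+-x)(x-a_-)}}{2\pi x},$$
for which $\int xf=2$ and $\int x^{-1}f=1$.

**Theorem 3.1.** *Let $m\to\infty$.*

*(i) In Model (a), $\lambda_1(M_m)\xrightarrow{L}\frac12\chi^2_1$ and $\lambda_2(M_m)/m\xrightarrow{p}a_-$.*

*(ii) In Models (b) and (c), $\lambda_1(M_m)/m\xrightarrow{p}a_-$.*

*(iii) In all three models, $\max_{3\le j\le m-2}|\lambda_j(M_m)/m-Q(j/m)|\xrightarrow{p}0$ and $\lambda_m(M_m)=O_p(m)$.*

Part (iii) strengthens the weak convergence proved by Onatski and Wang (2018). Parts (i) and (ii) decide the conjecture. They show that the answer depends on the deterministic terms, although these change $M_m$ only by a matrix of bounded rank.

### 3.2 The Null Rejection Rates

The equation
$$\int_0^\delta Q(u)\,\mathrm du=2\delta^2\tag{3.1}$$
has a unique solution $\delta^*$ in $(0,1)$, as we verify in Appendix A. Numerically, $\delta^*\approx0.226$.

**Theorem 3.2.** *Let $m\to\infty$ and $d=d_m\in\{1,\dots,m\}$, with $d/m\to\delta\in[0,1)$. In Model (a), assume $d\ge2$. Then in each of Models (a)–(c),*
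$$P(\Lambda_{m,d}>c_d)\to\begin{cases}1&\text{if }\delta<\delta^*,\\0&\text{if }\delta>\delta^*.\end{cases}$$
*If $\delta=0$, then also $P(\lambda_d(M_m)>c_d^{\max})\to1$. In the remaining case of Model (a) with $d=1$, we have $P(\Lambda_{m,1}>c_1)\to P(\chi_1^2>2c_1)$.*

The conjecture is therefore false at every level and for every fixed $d$, apart from the stated exception. A counterexample is a pure random walk of large dimension $k$, tested for rank at most $k-2$. For fixed $d$, Theorem 3.1 shows that $\Lambda_{m,d}/m$ tends to $(d-1)a_-$ in Model (a) and to $da_-$ in the other two. Raising the tabulated value by any fixed amount does not help.

**Remark 3.1.** The result is consistent with favourable simulations in small systems. At the 5% level in Model (a), $c_1=4.13$ and $c_2=12.32$ (MacKinnon, Haug and Michelis, 1999). For $d=1$ the rejection rate tends to about $0.004$. For $d=2$ the leading term $a_-m$ reaches $c_2$ near $m=72$. This figure is only a rough guide, since we do not determine the smallest $m$ at which the test over-rejects.

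### 3.3 The Sequential Procedure

Let $\hat r_n$ be the smallest $j$ with $\mathrm{LR}_n(j)\le c_{k-j}$, and let $\hat r_n=k$ if there is none. At a fixed process satisfying Assumption 3.1, $\limsup_nP(\hat r_n>r_0)\le\alpha$. The next result shows that this bound is far from uniform.

**Theorem 3.3.** *There is a constant $b>0$, depending only on $\alpha$, with the following property. Consider Model (a) with $p=1$, $k=r+d$, $Y_0=0$, $\epsilon_t\sim N(0,I_k)$ and*
$$\Pi_{0,n}=-\frac{br}{n}\begin{pmatrix}I_r&0\\0&0\end{pmatrix}.$$
*Then $\lim_{d\to\infty}\liminf_{r\to\infty}\liminf_{n\to\infty}P(\hat r_n>r)=1$.*

For each large $n$ this process satisfies Assumption 3.1 and has rank exactly $r$. All of the hypotheses $\operatorname{rank}\le0,\dots,\operatorname{rank}\le r$ are nevertheless rejected with high probability. The multiple test, which rejects (1.2) only when all of them are rejected, thus has asymptotic size arbitrarily close to one.

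### 3.4 A Uniformly Valid Test

We now fix $k$ and $p$ and work in Model (a). For a constant $B$, let $\mathcal P_n$ be the set of processes (1.1) that satisfy the following.

**Assumption 3.2.** (i) The $\epsilon_t$ are i.i.d. with mean zero, covariance at least $B^{-1}I_k$, and $E|\epsilon_t|^4\le B$. (ii) $\|\Pi_0\|\le B$ and $\|\Phi_j\|\le B$ for all $j$, and the companion matrix has spectral radius at most $1+B/n$. (iii) The initial values are independent of the errors, and $E|X_1|^2\le n^B$.

There is no restriction on the order of integration, or on how close the stable roots are to the unit circle.

**Theorem 3.4.** *In Model (a), let $0\le r<k$.*

*(i) For every $B$,*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n:\ \operatorname{rank}(\Pi_0)\le r}P(\mathrm{LR}_n^*(r)>c_d)\le\alpha.$$

*(ii) Under Assumption 3.1 with $r_0=r$, we have $\mathrm{LR}_n^*(r)=\mathrm{LR}_n(r)+o_p(1)$.*

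*(iii) Under Assumption 3.1 with $r_0>r$, we have $\mathrm{LR}^*_n(r)\xrightarrow{p}\infty$.*

By (ii), the test has the same asymptotic power as the trace test against every sequence of alternatives contiguous to an I(1) process of rank $r$. By (i), the sequential procedure based on $\mathrm{LR}_n^*$ overestimates the rank with probability at most $\alpha+o(1)$, uniformly over $\mathcal P_n$. The test may be conservative when $r_0<r$.

## 4 Conclusion

Johansen's critical values are not least favourable for the hypothesis that his test is stated for. When the true rank is far below the hypothesized one, the rejection probability can approach one, and sequential testing protects against over-rejection only pointwise. Without deterministic terms, the same tables can be made uniformly valid at no first-order cost in the regular case.

Our negative results are limits in the dimension, and we report no simulations. The smallest counterexample is not known. Neither is it known whether the conjecture holds for every finite $m$ in Model (a) with $d=1$.

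## Appendix A: Proofs of Main Results

We begin with a finite-dimensional representation of $M_m$. Let
$$w=W(1),\qquad \mu=\int_0^1(W(t)-tw)\,\mathrm dt,\qquad \tilde W(t)=W(t)-tw-\mu.$$
Every function in the span of $1$, $t$ and the components of $W$ has the form
$$g=s+\eta(t-\tfrac12)+\tilde W'v,\qquad (v,s,\eta)\in\mathbf R^{m+2}.$$
Define $\mathcal Ig=\int g\,\mathrm dW$ by linearity, and let $\|g\|$ be the $L^2[0,1]$ norm. For a subspace $\mathcal V$ with orthonormal basis $g_i$, put $M(\mathcal V)=\sum_i(\mathcal Ig_i)(\mathcal Ig_i)'$. We use the following subspaces.

| Subspace | Constraints | Meaning |
|---|---|---|
| $\mathcal V_a$ | $\eta=w'v,\ s=\mu'v+\eta/2$ | Model (a) |
| $\mathcal V_b$ | $\eta=w'v$ | Model (b) |
| $\mathcal V_c$ | $s=0$ | Model (c) |
| $\mathcal V_0$ | $s=\eta=0$ | demeaned bridge |
| $\mathcal V_1$ | $\eta=w'v=0$ | periodic elements of $\mathcal V_b$ |

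Write $\lambda_j(\mathcal V)=\lambda_j(M(\mathcal V))$. If $\mathcal V\subset\mathcal V'$ has codimension $i$, then $M(\mathcal V')-M(\mathcal V)$ is positive semidefinite of rank at most $i$. Hence
$$\lambda_j(\mathcal V)\le\lambda_j(\mathcal V')\le\lambda_{j+i}(\mathcal V).\tag{A.1}$$
If $\dim\mathcal V=m$, the $\lambda_j(\mathcal V)$ are the min–max values of $|\mathcal Ig|^2/\|g\|^2$ on $\mathcal V$.

Now use the functions $\sqrt2\cos2\pi jt$ and $\sqrt2\sin2\pi jt$, for $1\le j\le J$. Their Wiener integrals form a $2J\times m$ standard Gaussian matrix $G$, independent of $w$. Let $D$ be block diagonal with blocks $2\pi j\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, and let $K=D^{-1}$ and $e=\sqrt2(1,0,1,0,\dots)'$. In these coordinates $\tilde W'v$ is $KGv$, and $t-\frac12$ is $-Ke$.

As $J\to\infty$, $G'Ke\to\mu$ and $-\frac12I+G'KG\to\int\mathrm dW\,\tilde W'$ in probability. In the second limit, the symmetric part is Itô's formula and the antisymmetric part is Lévy's series for the stochastic area (Kloeden and Platen, 1992, Section 5.8). We therefore redefine
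$$\begin{gathered}\mu=G'Ke,\qquad N=-\tfrac12I+G'KG,\\ \|g\|^2=s^2+|K(Gv-\eta e)|^2,\qquad \mathcal Ig=Nv+sw-\eta\mu.\end{gathered}\tag{A.2}$$
Choose $J=J_m\ge m^2$ so large that, with probability at least $1-1/m$, this changes the eigenvalues of each $M(\mathcal V)$ above by at most $1/m$. It suffices to prove Theorem 3.1 for (A.2). Lemmas B.1–B.4 hold along any sequence $J\ge m^2/2$.

Since $N+N'=-I$, the matrix $R=N^{-1}$ exists and is normal, with $\|R\|\le2$ and $R+R'=-R'R$. Direct multiplication shows that
$$H\equiv(2GG'-D)^{-1}=-K+KGRG'K,$$
and that
$$\begin{gathered}2HG=KGR,\qquad 2G'H=RG'K,\qquad 4G'HG=2I+R,\\ H+H'=4HGG'H'=4H'GG'H.\end{gathered}\tag{A.3}$$
In particular, the nonzero eigenvalues of $H+H'$ are those of $M(\mathcal V_0)^{-1}$. (This matrix has the form of the time-delay matrix of Brouwer, Frahm and Beenakker, 1997, where the density $f$ also arises.) Finally, put
$$\phi=He,\quad\psi=H'e,\quad v_*=2G'\phi=R\mu,\quad\beta=e'He,\quad\rho=-\operatorname{tr}R.$$
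Then $\phi=K(Gv_*-e)$, $\ |v_*|^2=|2G'\psi|^2=2\beta$, $\ \mu'v_*=-\beta$ and $0\le\rho\le2m$.

**Proof of Theorem 3.1.** Each subspace in the table has codimension at most two in the full span. Thus (A.1) gives
$$\lambda_{j-2}(\mathcal V_0)\le\lambda_j(\mathcal V)\le\lambda_{j+2}(\mathcal V_0),\qquad \mathcal V\in\{\mathcal V_a,\mathcal V_b,\mathcal V_c\},$$
whenever the indices make sense. Part (iii) follows from Lemma B.2 and Lemma B.1(iii). The upper bound $(a_-+o_p(1))m$ on $\lambda_1$ and $\lambda_2$ follows as well. For the lower bounds, (A.1) gives
$$\lambda_1(\mathcal V_c)\ge\lambda_1(\mathcal V_0),\qquad \lambda_2(\mathcal V_a)\ge\lambda_1(\mathcal V_b)\ge\lambda_1(\mathcal V_1),$$
and Lemmas B.2 and B.3 apply.

It remains to find the limit of $\lambda_1(\mathcal V_a)$. Given $x\in\mathbf R^m$, we solve $\mathcal Ig=x$ for $g\in\mathcal V_a$. By (A.2) and (A.3),
$$v=R(x-sw)+\eta v_*,\qquad K(Gv-\eta e)=2HG(x-sw)+\eta\phi.\tag{A.4}$$
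Put $\gamma=-w'Rw$. The two constraints defining $\mathcal V_a$ become
$$\gamma s=\eta(1-w'v_*)-w'Rx,\qquad(\beta-\tfrac12)\eta=\mu'Rx-s(1+\mu'Rw).\tag{A.5}$$
Eliminating $s$ gives $\vartheta\eta=\ell'x$, where
$$\vartheta=\beta-\tfrac12+\frac{(1-w'v_*)(1+\mu'Rw)}{\gamma},\qquad \ell=R'\mu+\frac{1+\mu'Rw}{\gamma}R'w.$$
Recall that $w$ is independent of $G$ and that $|R'\mu|=|v_*|$. Lemma B.4 then gives $\gamma/m\xrightarrow p1$, $w'v_*=O_p(1)$ and $\mu'Rw=O_p(1)$. It follows that $|\ell|\xrightarrow p1$ and $\sqrt m\,\vartheta\xrightarrow LN(0,\frac12)$.

Uniformly over $|x|=1$, we now have $\eta=O_p(\sqrt m)$, and then $s=O_p(m^{-1/2})$ by (A.5). By Lemma B.1(i), $|2HG(x-sw)|=O_p(m^{-1/2})$. Hence (A.4) yields
$$\lambda_1(\mathcal V_a)^{-1/2}=\sup_{|x|=1}\|g\|=\frac{|\phi|\,|\ell|}{|\vartheta|}+O_p(m^{-1/2}).$$
Since $m|\phi|^2\xrightarrow p1$ by Lemma B.4, we obtain $\lambda_1(\mathcal V_a)=m\vartheta^2+o_p(1)\xrightarrow L\frac12\chi_1^2$. ∎

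**Proof of Theorem 3.2.** Put $h(\delta)=\int_0^\delta Q-2\delta^2$. Then $h(0)=h(1)=0$, $h'(0)=a_->0$ and $h'(1)=a_+-4>0$. The function $(2\pi f(x))^2=-x^{-2}+6x^{-1}-1$ is a concave quadratic in $1/x$, with maximum $8$ and with zeros at $x=a_\pm$. So $h''=1/f(Q)-4$ has the sign pattern $+,-,+$. Since $h'$ is positive at both ends and integrates to zero, it has the same pattern. Thus $h$ has a single zero $\delta^*$ in $(0,1)$, and is positive before it and negative after it.

To evaluate $\delta^*$, write $Q(\delta)=3-2\sqrt2\cos t$. Then
$$\int_0^\delta Q=\frac2\pi(t-\sin t\cos t),\qquad \delta=\frac{2\sqrt2\sin t+3t-2\arctan(a_+\tan\frac t2)}{2\pi},$$
and (3.1) holds at $t\approx0.639$.

Theorem 3.1(iii) gives $\operatorname{tr}M_d/d^2\xrightarrow p2$ and $\lambda_d(M_d)=O_p(d)$ as $d\to\infty$. Therefore, for a constant $C_\alpha$ and all $d\ge1$,
$$c_d/d^2\to2,\qquad c_d\le C_\alpha d^2,\qquad c_d^{\max}\le C_\alpha d.\tag{A.6}$$
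If $\delta>0$, the same theorem gives $(\Lambda_{m,d}-c_d)/m^2\xrightarrow ph(\delta)$, which proves the claim. If $\delta=0$, parts (i) and (ii) give
$$\Lambda_{m,d}\ge\tfrac d2(a_--o_p(1))m,\qquad\lambda_d(M_m)\ge(a_--o_p(1))m.$$
These exceed the bounds in (A.6) with probability tending to one. The last assertion is Theorem 3.1(i). ∎

**Proof of Theorem 3.3.** Put $\kappa=br$. As $n\to\infty$, the $n\hat\nu_j$ converge jointly to the eigenvalues $\lambda_j$ of $\mathcal N\mathcal S^{-1}\mathcal N'$, where $\mathcal N=\int\mathrm dY\,Y'$ and $\mathcal S=\int YY'$ (Phillips, 1988). Here $Y=(X',U')'$ and $X(t)=\int_0^te^{-\kappa(t-s)}\mathrm dV(s)$, with $V$ and $U$ independent Brownian motions of dimensions $r$ and $d$. By the portmanteau theorem it suffices to bound from below the probability that
$$\sum_{j\le d+i}\lambda_j>c_{d+i}\qquad\text{for all }i=0,\dots,r.\tag{A.7}$$
In Steps 1 and 2, $d$ is fixed and $r\to\infty$.

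*Step 1: the cases $i\ge1$.* Let $N_1=\int\mathrm dX\,X'$ and $S_1=\int XX'$, so that $N_1=-\kappa S_1+\int\mathrm dV\,X'$. The integral operator defining $X$ has norm at most $1/\kappa$ and squared Hilbert–Schmidt norm $(1+o(1))/(2\kappa)$. Apply (G1) of Appendix B to $S_1$ and to $\int\mathrm dV\,X'$. For $b\ge1$, the norms $\|2\kappa S_1-I\|$ and $\|N_1+\frac12I\|$ are at most $Cb^{-1/2}$ with probability tending to one.

Fix $b>16C_\alpha$ so large that this bound is at most $1/10$. Then $|N_1v|^2/v'S_1v\in[\kappa/4,\kappa]$ for all $v\neq0$, and so
$$\omega\equiv1+\operatorname{tr}(N_1S_1^{-1}N_1')^{-1}\in\Omega\equiv[1+1/b,\,1+4/b].$$
Restricting the quotient $|\mathcal Nv|^2/v'\mathcal Sv$ to the first $r$ coordinates gives $\lambda_{d+1}\ge br/4$. For $r\ge d^2$ and $1\le i\le r$, we have $c_{d+i}\le C_\alpha(d+i)^2\le4C_\alpha ir<ibr/4$. So (A.7) holds for all $i\ge1$ with probability tending to one.

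*Step 2: the $d$ smallest eigenvalues.* Let $\Gamma=\int X\,\mathrm dU'$, $N_U=\int\mathrm dU\,U'$ and $S_U=\int UU'$. Then
$$\mathcal N=\begin{pmatrix}N_1&X(1)U(1)'-\Gamma\\ \Gamma'&N_U\end{pmatrix}.$$
Given $X$, the columns of $\Gamma$ are independent $N(0,S_1)$. Also $|X(1)|=O_p(1)$ and $N_1+N_1'=X(1)X(1)'-I$. Computing conditional means and variances gives
$$\Gamma'N_1^{-1}X(1)=o_p(1),\qquad \Gamma'N_1^{-1}\Gamma=-\tfrac{\omega-1}2I+o_p(1),\qquad\Gamma'(N_1'N_1)^{-1}\Gamma=(\omega-1)I+o_p(1).$$
The Schur complement of $N_1$ in $\mathcal N$ is therefore $N_\omega+o_p(1)$, where $N_\omega=N_U-\frac{\omega-1}2I$.

For fixed $\omega\in\Omega$, and given the bridge of $U$, $\det N_\omega$ is a polynomial in $U(1)$. It is nonzero at $U(1)=0$, where the symmetric part of $N_\omega$ is $-\frac\omega2I$. So $N_\omega$ is almost surely invertible. Since the random $\omega$ is independent of $U$ and $\Omega$ is compact, a subsequence argument gives $N_\omega^{-1}=O_p(1)$.

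By block inversion, the last $d$ rows of $\mathcal N^{-1}$ equal $(N_\omega^{-1}+o_p(1))E$, where $E=(-\Gamma'N_1^{-1},I)$ satisfies $EE'=\omega I+o_p(1)$. The first $r$ rows have norm $O_p(1)$. The map $x\mapsto Y'\mathcal N^{-1}x\in L^2[0,1]$ has singular values $\lambda_j^{-1/2}$. Since $\|S_1\|\xrightarrow p0$, this map is within $o_p(1)$ of $x\mapsto U'N_\omega^{-1}Ex$. Consequently
$$\sum_{j\le d}\lambda_j=\omega^{-1}\operatorname{tr}(N_\omega S_U^{-1}N_\omega')+o_p(1).\tag{A.8}$$

*Step 3: large $d$.* Using $N_U+N_U'=U(1)U(1)'-I$, the trace in (A.8) equals
$$\operatorname{tr}M_d+\tfrac{\omega^2-1}4\operatorname{tr}S_U^{-1}-\tfrac{\omega-1}2U(1)'S_U^{-1}U(1).$$
As $d\to\infty$, the first term is $(2+o_p(1))d^2$. Lemma B.5 gives $\operatorname{tr}S_U^{-1}\ge(4-o_p(1))d^2$. The last quadratic form is the supremum of $\eta^2/\|g\|^2$ over $\mathcal V_a$, which is $O_p(d)$ by Lemma B.1(iii) on letting $J\to\infty$.

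The leading term of (A.8) is thus at least $(\omega+1/\omega-o_p(1))d^2$, uniformly over $\omega\in\Omega$. On $\Omega$ we have $\omega+1/\omega\ge2+1/(b^2+b)$, whereas $c_d/d^2\to2$. This proves the case $i=0$ of (A.7). ∎

**Proof of Theorem 3.4.** Write $\Phi=(\Phi_1,\dots,\Phi_{p-1})$ and $\mathcal J(\theta)=\mathcal R(u(\theta),U(\theta))$.

(i) Take any sequence of null processes in $\mathcal P_n$. Choose $a_0\in\mathbb S^{k\times d}$ with $a_0'\Pi_0=0$, and put $\theta_0=(a_0,\Phi'a_0)$. Then $u_t(\theta_0)=a_0'\epsilon_t$ exactly. After standardizing these errors, the functional central limit theorem for triangular arrays and convergence of stochastic integrals (Kurtz and Protter, 1991) give $\mathcal J(\theta_0)\xrightarrow L\operatorname{tr}M_d$.

This limit has no atoms, since given the bridge it is an unbounded rational function of $W(1)$. It therefore suffices to show that
$$\mathcal R(a_0'\epsilon,X)=O_p(\log n).\tag{A.9}$$

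We follow Lai and Wei (1982). Let $u_t$ be a component of $a_0'\epsilon_t$, with variance $\sigma^2$. Put $V_t=I+\sum_{s\le t}X_sX_s'$ and $L_t=\sum_{s\le t}X_su_s$. The matrix $V_t$ is known at time $t-1$, and
$$V_t^{-1}\le V_{t-1}^{-1},\qquad X_t'V_t^{-1}X_t\le\log\det V_t-\log\det V_{t-1}.$$
Expanding $L_t'V_t^{-1}L_t$ and summing over $t$ gives $E[L_n'V_n^{-1}L_n]\le\sigma^2E\log\det V_n$.

Let $A$ be the companion matrix and $q=kp$. Schur triangularization and Assumption 3.2(ii) give $\|A^t\|\le Cn^{q-1}$ for $t\le n$. So $E\operatorname{tr}V_n$ grows at most polynomially, and $E\log\det V_n=O(\log n)$ by Jensen's inequality.

To deduce (A.9), it is enough that $\sum X_tX_t'\ge I$ with probability tending to one, for then $(\sum X_tX_t')^{-1}\le2V_n^{-1}$. Write $X_{t+1}=AX_t+E\epsilon_t$, with $E=(I_k,0)'$, and $\det(zI-A)=\sum_{j=0}^q\chi_jz^{q-j}$. By the Cayley–Hamilton theorem, for $t>q$,
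$$\tilde X_t\equiv\sum_{j=0}^q\chi_jX_{t-j}=\sum_{i=0}^{q-1}\Big(\sum_{j=0}^i\chi_jA^{i-j}\Big)E\epsilon_{t-1-i}.$$
The columns of these coefficients span the same space as those of $E,AE,\dots,A^{q-1}E$, namely $\mathbf R^q$. By compactness, the covariance of $\tilde X_t$ is uniformly bounded below. The sequence $\tilde X_t$ is $q$-dependent with bounded fourth moments, so $\sum\tilde X_t\tilde X_t'\ge cnI$ with probability tending to one. Finally, $\sum\tilde X_t\tilde X_t'\le C\sum X_tX_t'$ by the Cauchy–Schwarz inequality.

(ii) and (iii). Write $\Pi_0=\mathsf a\mathsf b'$, with factors of full column rank $r_0$, and let $z_t=(Y_{t-1}'\mathsf b,Z_t')'$. Under Assumption 3.1, $z_t$ is a stationary linear process with geometrically decaying coefficients and nonsingular covariance, up to a geometrically vanishing initial effect (Johansen, 1995, Theorem 4.2). We have
$$u_t(\theta)=a'\epsilon_t+\gamma(\theta)'z_t,\qquad\gamma(\theta)=\begin{pmatrix}\mathsf a'a\\\Phi'a-\Psi\end{pmatrix}.$$
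As $z_t$ is a linear function of $X_t$, $\mathcal R(u,X)\ge\mathcal R(u,z)$. The law of large numbers then gives, with probability tending to one and for all $\theta$,
$$\frac1n\mathcal R(u(\theta),X)\ge c\,\frac{(\|\gamma(\theta)\|-\varepsilon_n)_+^2}{1+\|\gamma(\theta)\|^2},\tag{A.10}$$
where $c>0$ and $\varepsilon_n=o_p(1)$ do not depend on $\theta$.

If $r_0>r$, the null space of $\mathsf a'$ has dimension less than $d$. So $\|\mathsf a'a\|$ is bounded away from zero on $\mathbb S^{k\times d}$, and (A.10) proves (iii).

Now let $r_0=r$. By (A.9), $\mathrm{LR}_n^*(r)\le\mathcal J(\theta_0)+o_p(1)=O_p(1)$. Let $\hat\theta=(\hat a,\hat\Psi)$ attain the infimum within $1/n$. Then (A.10) forces $\gamma(\hat\theta)=o_p(1)$. The criterion is unchanged when $a$ and $\Psi$ are multiplied on the right by the same orthogonal matrix, so we may assume $\hat a=a_0+o_p(1)$.

Put $\zeta_t=(\epsilon_t',z_t')'$, $\bar\zeta_t=\sum_{s<t}\zeta_s$ and $h=(a',\gamma(\theta)')'$. Then
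$$\mathcal J(\theta)=\operatorname{tr}\big[(h'A_nh)^{-1}(h'B_nh)(h'C_nh)^{-1}(h'B_nh)'\big],$$
where $A_n=n^{-1}\sum\zeta_t\zeta_t'$, $B_n=n^{-1}\sum\zeta_t\bar\zeta_t'$ and $C_n=n^{-2}\sum\bar\zeta_t\bar\zeta_t'$ are all $O_p(1)$. At $h=(a_0',0)'$ the two inverses are $O_p(1)$ as well. Hence $\mathcal J(\hat\theta)=\mathcal J(\theta_0)+o_p(1)$, and so $\mathrm{LR}_n^*(r)=\mathcal J(\theta_0)+o_p(1)$.

The proof of Theorem 11.1 in Johansen (1995), with the Granger representation, gives the same expansion $\mathrm{LR}_n(r)=\mathcal J(\theta_0)+o_p(1)$ for the trace statistic. This proves (ii). ∎

## Appendix B: Auxiliary Lemmas

Write $X\prec a_m$ if, for every $q<\infty$, $X/a_m$ is bounded in $L^q$ as $m\to\infty$. The symbol $\Xi$ denotes a variable with $\Xi\prec1$, and $\partial_E$ is the derivative with respect to $G$ in the direction $E$. We use four standard facts about standard Gaussian matrices.

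**(G1)** For deterministic $A$ and $t\ge1$, with probability at least $1-2e^{-tm}$,
$$\|G'AG-(\operatorname{tr}A)I\|\le Ct(\sqrt m\|A\|_F+m\|A\|).$$
This is the Hanson–Wright inequality with a net argument (Vershynin, 2018, Chapters 4 and 6). It extends to double Wiener integrals with Hilbert–Schmidt kernel $A$. It also shows that $\|AG\|$ is of order at most $\|A\|_F+\sqrt m\|A\|$.

**(G2)** For an $m\times m'$ matrix with $m'\le m/2$, the smallest singular value $\sigma$ satisfies $1/\sigma\prec m^{-1/2}$, and $\sigma\ge c\sqrt m$ with probability tending to one (Halko, Martinsson and Tropp, 2011, Proposition 10.4).

**(G3)** For smooth $F$, $\|F-EF\|_{L^q}\le C_q\|\,|\nabla F|\,\|_{L^q}$ (Pisier, 1986).

**(G4)** Let $v=v(G)\in\mathbf R^m$ and $F=F(G)$ be smooth, with derivatives of polynomial growth. For deterministic $x$, define the matrix $B$ by $Bb=\partial_{xb'}v$, and put $\delta=x'Gv-\operatorname{tr}B$. Then (Nualart, 2006, Section 1.3)
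$$E[\delta F]=E[\partial_{xv'}F],\qquad E\delta^2=|x|^2E|v|^2+E\operatorname{tr}B^2.$$

The growth condition holds for the functions of $R$ and $H$ below, because $\|R\|\le2$. From $\partial_EH=-2H(EG'+GE')H$ we get
$$\partial_E\phi=-H(Ev_*+2GE'\phi),\qquad\partial_E\beta=-\psi'Ev_*-2\phi'EG'\psi.\tag{B.1}$$
Changing the sign of all sine coordinates preserves $e$ and the law of $G$, and replaces $D$ by $-D$. Every statement about $(D,H,\phi)$ thus has a mirror statement about $(-D,H',\psi)$.

**Lemma B.1.** *(i) $\|HG\|+\|G'H\|\prec m^{-1/2}$ and $\|H\|\prec m^{-1}$.*

*(ii) $|v_*|\prec1$ and $|\phi|+|\psi|\prec m^{-1/2}$.*

*(iii) For an absolute constant $C$, with probability tending to one, $|v|+|\eta|+|\mathcal Ig|\le C\sqrt m\,\|g\|$ for all $g$.*

*Proof.* Let $P$ project on the first $\lfloor m/4\rfloor$ frequencies, and put $K_h=(I-P)K$. This matrix is antisymmetric, with $\|K_h\|\le C/m$ and $\|K_h\|_F+|K_he|\le Cm^{-1/2}$. By (G1),
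$$\|K_hG\|\prec m^{-1/2},\qquad\|G'K_hG\|\prec1,\qquad|G'K_he|\prec1.$$
For any vector of the form $f=K(Gv-y)$,
$$(I-P)f=K_hGv-K_hy,\qquad G'Pf=G'f-G'K_hGv+G'K_hy.\tag{B.2}$$
By (G2), $|Pf|\le\Xi m^{-1/2}|G'Pf|$. Therefore
$$|f|\le\Xi m^{-1/2}\big(|G'f|+|v|+|G'K_hy|\big)+|K_hy|.\tag{B.3}$$

(i) Take $y=0$. Then $G'f=Nv+v/2$ and $|v|\le2|Nv|$, so (B.3) gives $\|KGR\|\prec m^{-1/2}$. This bounds $HG$, and the mirror statement bounds $G'H$. For general $y$, the vector $f=Hy$ equals $K(Gv-y)$ with $v=2G'Hy$. Now (B.3) gives $\|H\|\prec m^{-1}$.

(ii) Taking $y=e$ in (B.3) gives $|\phi|\le\Xi m^{-1/2}(1+\sqrt\beta)$, and the same holds for $\psi$.

Shifts of the circle act by orthogonal matrices $O_t$ that commute with $D$ and satisfy $\int_0^1O_tee'O_t'\,\mathrm dt=I$. Hence $2E\beta=E\|2G'H\|_F^2\le C$ by (i).

By (B.1), $|\nabla\beta|\le\Xi m^{-1/2}(1+\beta)$. Start from the crude bound $\beta\le2|\mu|^2\prec m$. One application of (G3) gives $\beta\prec\sqrt m$, and a second gives $\beta\prec1$.

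(iii) Let $G_2$ and $e_2$ be the parts of $G$ and $e$ on the first $2m$ frequencies. Then $|e_2|^2=4m$ and $|G_2v-\eta e_2|\le4\pi m\|g\|$. Projecting orthogonally to $e_2$ and using (G2) gives $|v|\le C\sqrt m\|g\|$. The same bound for $|\eta|$ follows because $\|G_2\|\le C\sqrt m$.

With $f=K(Gv-\eta e)$ we have $\mathcal Ig=sw+G'f-v/2$. By (B.2), $|G'f|\le C(\sqrt m|f|+|v|+|\eta|)$. Together with $|w|\le2\sqrt m$, this bounds $\mathcal Ig$. Each of these inequalities holds with probability tending to one. ∎

The next lemma uses Theorem 4 of Bykhovskaya and Gorin (2022), in the following form. Let $X_0,\dots,X_T$ be a Gaussian random walk in $\mathbf R^m$. Let $R_{0t}$ and $R_{1t}$ be the demeaned versions of $\Delta X_t$ and $X_{t-1}-\frac{t-1}T(X_T-X_0)$, and put $S_{ij}=\sum_tR_{it}R_{jt}'$. Suppose that $T/m$ converges to a finite limit greater than two. Then the ordered eigenvalues $\hat x_j$ of $S_{10}S_{00}^{-1}S_{01}S_{11}^{-1}$ can be coupled with those, $x_j$, of the Jacobi ensemble $\mathbf J(m;\frac m2,\frac{T-2m}2)$ so that
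$$P\big(\max\nolimits_j|\hat x_j-x_j|<m^{-1+\varepsilon}\big)\to1\qquad\text{for every }\varepsilon>0.$$
The $x_j$ are distributed as the roots of $\det(W_1-x(W_1+W_2))=0$, for independent standard Wishart matrices with $2m-1$ and $T-m-1$ degrees of freedom.

**Lemma B.2.** $\max_{1\le j\le m}|\lambda_j(\mathcal V_0)/m-Q(j/m)|\xrightarrow p0$.

*Proof.* Fix a large integer $L$ and let $T=2Lm+1$. In the discrete Fourier basis, $R_0$ is a $(T-1)\times m$ standard Gaussian matrix, which we identify with the first $Lm$ frequencies of $G$. The relation $R_{1,t+1}-R_{1t}=R_{0t}$ holds cyclically, and
$$\frac1{e^{i\theta}-1}=-\frac12+\frac1{2i\tan(\theta/2)}.$$
Hence $S_{01}=TG'AG$ and $S_{11}=T^2G'A'AG$. Here $A$ is zero beyond frequency $Lm$. On the first $Lm$ frequencies it equals $-\frac1{2T}I$ plus the matrix obtained from $K$ by replacing $2\pi j$ with $2T\tan(\pi j/T)$.

Since $\cot x-1/x$ is bounded on $(0,\pi/2)$,
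$$\|A-K\|\le C/T,\qquad\|A-K\|_F\le CT^{-1/2},\qquad\operatorname{tr}A=-\tfrac12+\tfrac1{2T}.$$
By (G1), with probability tending to one,
$$\|G'AG-N\|+\sqrt m\,\|(A-K)G\|+\|S_{00}/T-I\|\le CL^{-1/2}.$$
Also $|Nv|\ge|v|/2$, and $|KGv|\ge cm^{-1/2}|v|$ by Lemma B.1(iii). Uniformly in $v\neq0$, it follows that
$$T\,\frac{v'S_{10}S_{00}^{-1}S_{01}v}{v'S_{11}v}=\big(1+O(L^{-1/2})\big)\frac{|Nv|^2}{|KGv|^2}.$$
The min–max principle gives $\lambda_j(\mathcal V_0)=(1+O(L^{-1/2}))T\hat x_j$ for all $j$.

Similarly, $\|(W_1+W_2)/T-I\|\le CL^{-1/2}$ gives $Tx_j=(1+O(L^{-1/2}))\lambda_j(W_1)$. The empirical distribution of the eigenvalues of $W_1/m$ converges to $f$, and the extreme ones converge to $a_\pm$ (Bai and Silverstein, 2010, Chapters 3 and 5). Thus $\max_j|\lambda_j(W_1)/m-Q(j/m)|\xrightarrow p0$. By the coupling, the maximum in the lemma is at most $CL^{-1/2}$ with probability tending to one, and $L$ is arbitrary. ∎

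**Lemma B.3.** $\lambda_1(\mathcal V_1)\ge(a_--o_p(1))m$.

*Proof.* Let $G_1$ be $G$ with the row $w'$ placed on top, and let $D_1=0\oplus D$. For $g\in\mathcal V_1$, put $f=(s,(KGv)')'$. Then
$$|f|=\|g\|,\qquad D_1f=G_1v,\qquad G_1'f=\mathcal Ig+v/2.$$
So $(2G_1G_1'-D_1)f=2G_1\mathcal Ig$. If $H_1=(2G_1G_1'-D_1)^{-1}$ exists, then
$$\lambda_1(\mathcal V_1)^{-1}\le\|2H_1G_1\|^2=\|H_1+H_1'\|.\tag{B.4}$$

Let $\hat G,\hat D,\hat H$ be the analogues of $G,D,H$ with $m+1$ columns and $J+1$ frequencies. Lowering every frequency by one turns $\hat D$ into $\hat D_0=0\oplus D_1$, and $\|\hat D-\hat D_0\|=2\pi$. By Lemma B.1(i) and a Neumann series, $\hat H_0=(2\hat G\hat G'-\hat D_0)^{-1}$ exists with probability tending to one, and $\|\hat H_0-\hat H\|=O_p(m^{-2})$. By Lemma B.2,
$$m\|\hat H_0+\hat H_0'\|\xrightarrow p1/a_-.$$

Let $\zeta'$ be the first row of $\hat G$, and let $\hat G_1$ contain the others. The block of $\hat H_0$ left after deleting its first row and column is the inverse of the Schur complement
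$$2\hat G_1(I-\zeta\zeta'/|\zeta|^2)\hat G_1'-D_1.$$
This matrix has the law of $2G_1G_1'-D_1$. Passing to a block cannot increase the norm, so (B.4) gives the result. ∎

**Lemma B.4.** $\rho/m\xrightarrow p1$, $\ |v_*|\xrightarrow p1$, $\ m|\phi|^2\xrightarrow p1$, *and* $\sqrt m(\beta-\frac12)\xrightarrow LN(0,\frac12)$.

*Proof. Step 1: integration by parts.* For deterministic $y$, put $v_y=2G'Hy$. By (A.3) and the formula for $\partial_EH$,
$$\partial_Ev_y=-RE'Hy-2G'HEv_y.$$
The matrix in (G4) is therefore $B=-(x'Hy)R-v_xv_y'$. The corresponding $\delta$ equals $x'\xi_y$, where
$$\xi_y=Gv_y-\rho Hy+2H'Gv_y=y+(D-\rho)Hy+2H'Gv_y.\tag{B.5}$$
In particular, $E\xi_y=0$.

*Step 2: the size of $\rho$.* Let $\tau=2\operatorname{tr}H=\operatorname{tr}M(\mathcal V_0)^{-1}$. By Lemmas B.1(i) and B.2, $\tau\to\int x^{-1}f=1$ in $L^2$. Summing $y'\xi_y$ over an orthonormal basis and using (A.3) gives
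$$E\big[m-\rho/2-\rho\tau/2+\tau\big]=0.$$
Since $0\le\rho\le2m$, it follows that $\bar\rho\equiv E\rho=m(1+o(1))$. Differentiating $\rho=-\operatorname{tr}N^{-1}$ gives
$$|\nabla\rho|\le2(\|HG\|+\|G'H\|)\|R\|_F\prec1.$$
So $\rho-\bar\rho\prec1$ by (G3).

*Step 3: an expansion of $\phi$.* Put $\bar H=(\bar\rho I-D)^{-1}$, so that $\|\bar H\|\le1/\bar\rho$, and write $\xi=\xi_e$. Equation (B.5) becomes
$$\phi=\bar H(e-\xi+\zeta),\qquad\zeta=2H'Gv_*-(\rho-\bar\rho)\phi,\qquad|\zeta|\prec m^{-1/2}.\tag{B.6}$$
By (G4), the bound $|\operatorname{tr}B^2|\le8m(x'\phi)^2+2|v_x|^2|v_*|^2$ and Lemma B.1,
$$E(x'\xi)^2=|x|^2E|v_*|^2+O\big(mE(x'\phi)^2+|x|^2/m\big).\tag{B.7}$$
In particular, $E(x'\xi)^2\le C|x|^2$. For deterministic $z$, (B.6) and its mirror statement now give
$$z'\phi=z'\bar He+O_{L^2}(|z|/m),\qquad z'\psi=z'\bar H'e+O_{L^2}(|z|/m).\tag{B.8}$$

From here on, let $x=\bar H'e$. We use the identity $\sum_{j\in\mathbf Z}u/(u^2+4\pi^2j^2)=\frac12\coth\frac u2$, its derivative in $u$, and $J\ge m^2/2$. These give
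$$\begin{gathered}|x|^2=|\bar He|^2=\|\bar H\|_F^2=\frac1{2\bar\rho}+O(m^{-2}),\\ e'\bar He=\bar\rho|x|^2=\tfrac12+O(m^{-1}),\qquad x'\bar He=O(m^{-2}).\end{gathered}\tag{B.9}$$
Multiplying (B.6) by $e'$ yields
$$\beta-\tfrac12=-x'\xi+O_{L^2}(m^{-1}).\tag{B.10}$$
Hence $|v_*|^2=2\beta\to1$ in $L^2$.

*Step 4: the norm of $\phi$.* Apply (B.7) to each row of $\bar H$ and sum. Since $E|\bar H\phi|^2=O(m^{-3})$, this gives
$$E|\bar H\xi|^2=\|\bar H\|_F^2E|v_*|^2+O(m^{-2})=\frac{1+o(1)}{2m}.$$
With (B.6), (B.9) and $E\xi=0$, we obtain $mE|\phi|^2\to1$. By (B.1) and Lemma B.1, the gradient of $|\phi|^2$ has norm $\prec m^{-3/2}$. So $m|\phi|^2\xrightarrow p1$ by (G3).

*Step 5: normality.* We use Stein's method for the characteristic function. By (B.8) and (B.9),
$$x'\psi=\frac1{2m}+o_{L^2}(m^{-1}),\qquad x'\phi=o_{L^2}(m^{-1}).$$
Then (B.1) gives
$$\partial_{xv_*'}\beta=-(x'\psi)|v_*|^2-2(x'\phi)\,v_*'G'\psi=-\frac1{2m}+o_{L^1}(m^{-1}).$$
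Let $Z=\sqrt m(\beta-\frac12)$ and $\varphi(t)=Ee^{itZ}$. By (B.10) and (G4), uniformly for bounded $t$,
$$E[Ze^{itZ}]=-itm\,E\big[e^{itZ}\partial_{xv_*'}\beta\big]+o(1)=\frac{it}2\varphi(t)+o(1).$$
Thus $\varphi'(t)=-\frac t2\varphi(t)+o(1)$, and so $\varphi(t)\to e^{-t^2/4}$. ∎

**Lemma B.5.** *If $U$ is a $d$-dimensional standard Brownian motion and $S=\int_0^1UU'$, then $\operatorname{tr}S^{-1}\ge(4-o_p(1))d^2$ as $d\to\infty$.*

*Proof.* By the Karhunen–Loève expansion, $S=\sum_j\zeta_j\zeta_j'/t_j$, where $t_j=\pi^2(j-\frac12)^2$ and the $\zeta_j$ are independent $N(0,I_d)$. Fix $\varepsilon\in(0,\frac14)$. Let $P=(S+\varepsilon I/d)^{-1}$, and let $P_j$ be the same matrix with the $j$th term of $S$ removed. Then
$$0\le\operatorname{tr}P_j-\operatorname{tr}P\le\min\Big\{\frac d\varepsilon,\ \frac{d^2|\zeta_j|^2}{\varepsilon^2t_j}\Big\}.$$
The Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}P)=O(d^3)$.

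Put $q_j=\zeta_j'P_j\zeta_j$ and $u=E\operatorname{tr}P+d/\varepsilon$, so that $Eq_j\le u$. By the Sherman–Morrison formula and Jensen's inequality,
$$d-\frac\varepsilon dE\operatorname{tr}P=E\operatorname{tr}(SP)=\sum_jE\frac{q_j}{t_j+q_j}\le\sum_j\frac u{t_j+u}=\frac{\sqrt u}2\tanh\sqrt u\le\frac{\sqrt u}2.$$
It follows that $\liminf_dE\operatorname{tr}P/d^2\ge4(1-4\varepsilon)^2$. Since $\operatorname{tr}S^{-1}\ge\operatorname{tr}P$ and $\varepsilon$ is arbitrary, the lemma follows. ∎
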